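# Testing Fourier Sparsity over Every Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to decide whether a function on a finite group is $s$-Fourier-sparse or $\epsilon$-far, in Hamming distance, from every such function. For an abelian group of exponent $\Delta$, the best previous tester makes $\mathrm{poly}((2s)^{\varphi(\Delta)},1/\epsilon)$ queries and applies only to Boolean functions. We remove the dependence on the group, for Boolean, real and complex functions alike. First, $O(s^2\log^2 s+1/\epsilon)$ non-adaptive queries suffice on every finite group, abelian or not. Second, $O(s\log^5 s+1/\epsilon)$ non-adaptive queries suffice on every finite abelian group. For complex functions, the second bound is optimal up to a polylogarithmic factor in $s$ on every abelian group of order at least $\max(2s,1/\epsilon)$. Finally, we show that at least one logarithmic factor is necessary, even for adaptive testers of Boolean functions.

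## 1 Introduction

In this paper, we show that Fourier sparsity can be tested with a number of queries that does not depend on the underlying group.

Fourier sparsity is a common assumption in learning Boolean functions (Kushilevitz and Mansour, 1993), in signal processing (Hassanieh et al., 2012), and in inference over permutations (Huang et al., 2009). The cost of learning a sparse function grows with the size of the group. It is therefore useful to check the assumption first, at a cost that depends only on the sparsity.

Gopalan et al. (2011) gave the first such tester. It works for Boolean functions on $\mathbb F_2^n$ and makes $\tilde O(s^{14})$ queries for constant $\epsilon$. They also proved a lower bound of $\Omega(\sqrt s)$. Ghosh, Maitra and Roy (2026) report the improved bounds $\tilde O(s^4)$ and $\Omega(s)$. Chakraborty et al. (2024) extended testing to Boolean functions on any finite abelian group, with $\mathrm{poly}((2s)^{\varphi(\Delta)},1/\epsilon)$ queries. Here $\Delta$ is the exponent of the group and $\varphi$ is Euler's function. On $\mathbb Z_{2^n}$, for instance, this exceeds the size of the domain.

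These results leave open whether one polynomial in $s$ and $1/\epsilon$ suffices for all groups, and what the correct dependence on $s$ is. We answer the first question for all finite groups. We answer the second, up to logarithmic factors, for complex functions on abelian groups.

**Our Contributions.**

- We give a tester **RST** that makes $O(s^2\log^2s+1/\epsilon)$ queries on any finite group. It only computes two matrix ranks.
- We give a tester **CIT** that makes $O(s\log^5s+1/\epsilon)$ queries on any finite abelian group.
- We prove that **CIT** is nearly optimal for complex functions on each sufficiently large abelian group. We also prove an $\Omega(s\log s)$ lower bound for adaptive testers of Boolean functions when $\epsilon\le 1/(4s)$.

**Related Work.** Yaroslavtsev and Zhou (2019) and Ghosh and Roy (2025) estimate the $\ell_2$ distance to sparsity on $\mathbb F_2^n$ with nearly linearly many queries. That is a different problem, since closeness in $\ell_2$ does not imply closeness in Hamming distance.

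Haviv and Regev (2015) test whether a function on $\mathbb F_2^n$ that is *promised* to be sparse is Boolean, by learning its restriction to a random subspace. **CIT** also restricts and learns. It must do so without the promise, and in groups where a few random elements generate a huge subgroup. Our $\Omega(s\log s)$ bound uses a variant of their hard instance, which they analyzed for non-adaptive one-sided testers.

The case $s=1$ is essentially homomorphism testing (Blum, Luby and Rubinfeld, 1993; Ben-Or et al., 2008). Oono and Yoshida (2015) test several other properties of functions on non-abelian groups.

Rank testers (Krauthgamer and Sasson, 2003; Balcan et al., 2019) certify that a matrix is close to some low-rank matrix, which need not come from a function on the group. The acceptance rule of **RST** is a non-adaptive form of the stopping rule of Ramazanli and Póczos (2020) for matrix completion: the rank is declared found when fresh samples fail to enlarge a nonsingular minor. As in their work, the analysis counts nonzero entries and ignores their magnitudes.

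## 2 Preliminaries

**Notations.** Throughout, $G$ is a nontrivial finite group, $s\ge2$ and $0<\epsilon\le1/4$. Random elements are uniform and independent unless stated otherwise. We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ and $\|f\|^2=\mathbb E_x|f(x)|^2$. The unit circle is $\mathbb T$, and $\log$ is to base 2. The letters $c,C,C',C_1,C_2$ denote positive absolute constants.

### 2.1 Problem Setup

**Fourier sparsity.** For $f:G\to\mathbb C$, define
$$\mathbf M_f=\big(f(xy)\big)_{x,y\in G},\qquad \mathrm{sp}(f)=\operatorname{rank}\mathbf M_f .$$
We call $f$ *$s$-sparse* if $\mathrm{sp}(f)\le s$. Up to a permutation of columns, $\mathbf M_f$ is the matrix of convolution with $f$. Hence for abelian $G$, $\mathrm{sp}(f)$ is the number of nonzero Fourier coefficients. In general it equals $\sum_\rho\dim(\rho)\operatorname{rank}\hat f(\rho)$, summed over the irreducible representations.

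**Testers.** Fix a range $\Sigma\in\{\mathbb C,\mathbb R,\{-1,1\}\}$. A tester knows $G,\Sigma,s,\epsilon$ and queries exact values of $f:G\to\Sigma$. It must accept with probability at least $2/3$ if $f$ is $s$-sparse. It must reject with probability at least $2/3$ if $f$ is *$\epsilon$-far*, meaning that $\mathrm{dist}(f,g)>\epsilon$ for every $s$-sparse $g:G\to\Sigma$.

### 2.2 Testing by Estimating Fourier Weights

The testers of Gopalan et al. and Chakraborty et al. hash the characters into buckets, estimate the Fourier weight of each bucket, and count the heavy buckets. This requires a lower bound on the nonzero coefficients of a sparse function.

For Boolean functions on $\mathbb F_2^n$ that bound is $\Omega(1/s)$. On general abelian groups, Chakraborty et al. obtain $(2s)^{-\varphi(\Delta)/2}$, and also $(2s)^{-s/2}$. For complex functions no such bound exists. For distinct characters $\chi_1,\chi_2$ and any $t\neq0$, the function $\chi_1+t\chi_2$ has distance at least $1/3$ from every 1-sparse function, by Lemma 1(a) below.

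## 3 Main Results

We first state the property of sparse functions that replaces bounds on their coefficients. We then give the two testers and the lower bounds. All proofs are in the appendix.

### 3.1 The Support of a Sparse Function

Part (a) below is the uncertainty principle (Donoho and Stark, 1989; Meshulam, 1992). On $\mathbb F_2^n$, part (c) is due to Gur and Tamuz (2013).

**Lemma 1.**

(a) *If $f\ne0$, then $\Pr_x[f(x)\ne0]\ge1/\mathrm{sp}(f)$.*

(b) *Distinct $s$-sparse functions have distance at least $1/(2s)$.*

(c) *If $g$ is $s$-sparse and $\Pr_x[g(x)\notin\Sigma]<1/(s^2+1)$, then all values of $g$ lie in $\Sigma$.*

### 3.2 Testing Problem

#### 3.2.1 Testing over arbitrary finite groups

If $f$ is $s$-sparse, a random submatrix of $\mathbf M_f$ of order $O(s\log s)$ is likely to attain the full rank, and further rows and columns add nothing. The first tester checks for this saturation.

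> **RST:** Rank saturation test.
>
> **Input:** $s,\epsilon$.
>
> **Initialize:** $k_0=\lceil s\ln(12s)\rceil$ and $k=\lceil\max(200s,\,6/\sqrt\epsilon)\rceil$.
>
> 1. Draw $x_1,\dots,x_{k_0+k}$ and $y_1,\dots,y_{k_0+k}$ from $G$.
> 2. Query the matrix $\mathbf A=(f(x_iy_j))_{i,j}$. Let $\mathbf A_0$ be its leading $k_0\times k_0$ block.
>
> **Output:** Accept if and only if $\operatorname{rank}\mathbf A=\operatorname{rank}\mathbf A_0\le s$.

**Theorem 2.** *For every finite group $G$ and each range $\Sigma$, **RST** is a non-adaptive tester that makes $O(s^2\log^2s+1/\epsilon)$ queries.*

#### 3.2.2 Testing over abelian groups

Let $G$ be abelian with exponent $\Delta$, written additively, and let $H=\mathbb Z_\Delta^m$. A character of $H$ has the form $\lambda(z)=\prod_j\lambda_j^{z_j}$, and we identify it with the vector $(\lambda_1,\dots,\lambda_m)\in\mathbb T^m$. Let $D$ denote Euclidean distance in $\mathbb C^m$. A function on $H$ is *separated* if any two distinct characters in its Fourier support satisfy $D(\lambda,\lambda')\ge\sqrt m$.

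The second tester pulls $f$ back to $H$ by a random homomorphism. Although $H$ can be huge, the pullback of a sparse function is likely to be separated. As in super-resolution (Candès and Fernandez-Granda, 2014), separation allows exact recovery from a small window, which here is the cube $\{0,1\}^m\subseteq H$.

> **CIT:** Cube interpolation test.
>
> **Input:** $s,\epsilon$.
>
> **Initialize:** $\delta=\min(\epsilon/3,\,1/(10s))$, $\ell=C_1\lceil\log(1/\delta)\rceil$, $m=2\ell$ and $N=C_2sm^5$.
>
> 1. Draw $y_1,\dots,y_m$ from $G$, and define $\Phi:H\to G$ by $\Phi(z)=\sum_jz_jy_j$.
> 2. Query $f\circ\Phi$ at $N$ random points of $\{0,1\}^m$.
> 3. Find a separated $s$-sparse $g:H\to\Sigma$ that matches these values. If there is none, reject.
> 4. Query $f\circ\Phi$ at $\lceil3/\delta\rceil$ random points of $H$.
>
> **Output:** Accept if and only if $g$ also matches the values from line 4.

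The integer $C_1$ is chosen sufficiently large, and then $C_2$ is. We make no claim about the running time of line 3.

**Theorem 3.** *For every finite abelian group $G$ and each range $\Sigma$, **CIT** is a non-adaptive tester that makes $O(s\log^5s+1/\epsilon)$ queries.*

### 3.3 Lower Bounds

**Theorem 4.** *The following bounds hold for adaptive testers with two-sided error.*

(a) *If $G$ is abelian, $|G|\ge2s$ and $\Sigma=\mathbb C$, then $\Omega(s/\log^3s)$ queries are necessary, even for $\epsilon=1/4$.*

(b) *If $1/|G|\le\epsilon\le1/(10s)$, then $\Omega(1/\epsilon)$ queries are necessary for each $\Sigma$.*

(c) *If $G=\mathbb F_2^n$, $n\ge2\log s+5$, $\Sigma=\{-1,1\}$ and $\epsilon\le1/(4s)$, then $\Omega(s\log s)$ queries are necessary.*

Part (c) rules out a bound of $O(s+1/\epsilon)$ for all abelian groups. Parts (a) and (b), together with Theorem 3, give the following.

**Corollary 5.** *Let $G$ be any finite abelian group with $|G|\ge\max(2s,1/\epsilon)$. The query complexity of testing $s$-sparsity of complex functions on $G$, adaptively or not, lies between*
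$$\Omega\big((s+1/\epsilon)/\log^3s\big)\quad\text{and}\quad O(s\log^5s+1/\epsilon).$$
*It is $\Theta(1/\epsilon)$ when $\epsilon\le1/(10s\log^5s)$.*

## 4 Conclusion

Fourier sparsity is testable on every finite group with a number of queries that depends only on $s$ and $\epsilon$. For complex functions on abelian groups, we determined this number up to a polylogarithmic factor. We have not determined the exact power of the logarithm, or whether nearly linearly many queries suffice on non-abelian groups. Our lower bound at constant $\epsilon$ concerns complex functions only.

## References

- M.-F. Balcan, Y. Li, D. Woodruff, H. Zhang. Testing matrix rank, optimally. SODA, 2019.
- M. Ben-Or, D. Coppersmith, M. Luby, R. Rubinfeld. Non-abelian homomorphism testing, and distributions close to their self-convolutions. *Random Structures & Algorithms*, 2008.
- M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
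- E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 2014.
- S. Chakraborty, S. Datta, P. Dutta, A. Ghosh, S. Sanyal. Structure of sparse Boolean functions over Abelian groups, and its application to testing. arXiv:2406.18700, 2024.
- D. Donoho, P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.
- A. Ghosh, S. Maitra, M. Roy. Testing Fourier sparsity via implicit sensing. ICLR, 2026.
- A. Ghosh, M. Roy. Price of parsimony: complexity of Fourier sparsity testing. NeurIPS, 2025.
- P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka, K. Wimmer. Testing Fourier dimensionality and sparsity. *SIAM J. Comput.*, 2011.
- T. Gur, O. Tamuz. Testing Booleanity and the uncertainty principle. *Chicago J. Theor. Comput. Sci.*, 2013.
- H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. STOC, 2012.
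- I. Haviv, O. Regev. The list-decoding size of Fourier-sparse Boolean functions. arXiv:1504.01649, 2015.
- I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.
- J. Huang, C. Guestrin, L. Guibas. Fourier theoretic probabilistic inference over permutations. *JMLR*, 2009.
- R. Krauthgamer, O. Sasson. Property testing of data dimensionality. SODA, 2003.
- E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.
- R. Meshulam. An uncertainty inequality for groups of order $pq$. *European J. Combin.*, 1992.
- K. Oono, Y. Yoshida. Testing properties of functions on finite groups. arXiv:1509.00930, 2015.
- I. Ramazanli, B. Póczos. Optimal exact matrix completion under new parametrization. arXiv:2002.02431, 2020.
- G. Yaroslavtsev, S. Zhou. Fast Fourier sparsity testing. arXiv:1910.05686, 2019.

## A Basic Lemmas

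### A.1 Proof of Lemma 1

Each row of $\mathbf M_f$ has $|\mathrm{supp} f|$ nonzero entries, and the supports of the rows cover $G$. Repeatedly choose a row that is nonzero somewhere outside the supports of the rows already chosen. This yields at least $|G|/|\mathrm{supp}f|$ linearly independent rows, which proves (a).

For (b), apply (a) to the difference of the two functions.

For (c), the case $\Sigma=\mathbb C$ is trivial. Otherwise apply (a) to $g-\bar g$ or to $g^2-1$. Their sparsities are at most $2s\le s^2+1$ and $s^2+1$, because rank is subadditive and is submultiplicative under entrywise products. ∎

### A.2 Homomorphisms into a Semigroup

We need the theorem of Blum, Luby and Rubinfeld for targets whose elements may not be invertible. The proof is the usual majority argument, arranged to avoid inverses in the target.

**Lemma 6.** *Let $R$ map $G$ to a semigroup, with $\Pr_{x,y}[R(xy)\ne R(x)R(y)]\le\tau<1/8$. Then there is a map $R^*$ with $R^*(xy)=R^*(x)R^*(y)$ for all $x,y$, and $\Pr_x[R(x)\ne R^*(x)]\le2\tau$.*

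*Proof.* Fix $z$, draw $x,y$, and put $w=x^{-1}zy^{-1}$. Both $(x,w)$ and $(w,y)$ are uniform on $G^2$. So with probability at least $1-2\tau$,
$$R(x)R(x^{-1}z)=R(x)R(w)R(y)=R(zy^{-1})R(y).$$
The two ends are independent and identically distributed. Hence $R(x)R(x^{-1}z)$ takes a single value, which we call $R^*(z)$, with probability at least $1-2\tau$. It follows that $(1-2\tau)\Pr_z[R(z)\ne R^*(z)]\le\tau$, which gives the distance bound.

Now fix $z,z'$, draw $x,y$, and consider
$$\begin{aligned}R^*(z)R^*(z')&=R(x)R(x^{-1}z)R(z'y^{-1})R(y)\\&=R(x)R(x^{-1}zz'y^{-1})R(y)=R(x)R(x^{-1}zz')=R^*(zz').\end{aligned}$$
The four equalities fail with probabilities at most $4\tau,\tau,\tau$ and $2\tau$. Since $8\tau<1$, they all hold for some $x,y$. ∎

### A.3 Random Points Hit Every Support

The next proof uses Maurey's sampling method one scale at a time, as in Haviv and Regev (2015, 2016).

Let $X$ be a finite set, let $\mathcal D$ be a finite set of at least two functions $X\to\mathbb T$, and let $A\ge2$. Call $F:X\to\mathbb C$ *admissible* if $\|F\|=1$ and there is $F_0=\sum_{d\in\mathcal D}c_d\,d$ with $\sum|c_d|\le A$ and $\max|F-F_0|\le1/16$.

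**Lemma 7.** *Suppose $N\ge2$ and $N\ge CA^2\log|\mathcal D|\log^2N$. Draw $N$ random points of $X$. With probability at least $0.99$, no admissible function vanishes at all of them.*

*Proof.* Consider the thresholds $t\in\{1/2,1,2,4,\dots\}$ with $t\le2A$. There are at most $\log(8A)\le\log N$ of them. An admissible $F$ satisfies $|F|\le2A$, so
$$1=\|F\|^2\le\tfrac14+\sum_t4t^2\Pr[|F|\ge t].$$
Hence some threshold has $\Pr[|F|\ge t]\ge p_t:=1/(6t^2\log N)$.

Splitting each coefficient into real and imaginary parts, we can write $F_0=2A\,\mathbb E Y$ for a random element $Y$ of $\{0\}\cup\{\pm1,\pm i\}\mathcal D$. Let $\tilde F$ be $2A$ times the average of $n_t=\lceil C'A^2t^{-2}\log N\rceil$ independent copies of $Y$. For large $C'$, Hoeffding's inequality gives
$$\Pr\big[|\tilde F(x)-F_0(x)|\ge t/4\big]\le N^{-3}\quad\text{for each }x.$$
Also $1/16\le t/8$ and $N^{-2}+2N^{-3}<1$. So some outcome satisfies $|\tilde F-F|<t/2$ at all $N$ sample points and on at least half of the set $\{|F|\ge t\}$.

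If $F$ vanishes on the sample, the set $\{|\tilde F|>t/2\}$ therefore has measure at least $p_t/2$ and contains no sample point. This set belongs to a family of at most $(4|\mathcal D|+1)^{n_t}$ sets, and the family does not depend on the sample. The failure probability is thus at most
$$\sum_t(4|\mathcal D|+1)^{n_t}e^{-Np_t/2}\le\sum_t\exp\Big(-\frac{CA^2\log|\mathcal D|\log N}{24t^2}\Big)\le0.01$$
for sufficiently large $C$. Both inequalities use $t\le2A$. ∎

## B Proof of Theorem 2

The number of queries is $(k_0+k)^2=O(s^2\log^2s+1/\epsilon)$.

### B.1 Sparse Functions Are Accepted

Let $r=\mathrm{sp}(f)\le s$. The case $r=0$ is trivial. Otherwise let rows $p_1,\dots,p_r$ form a basis of the row space of $\mathbf M_f$. For every $h\in G$, rows $p_1h,\dots,p_rh$ also form a basis, since they arise from the first basis by one permutation of the columns.

A subspace of codimension $j$ in the row space misses at least $j$ members of each such basis. Averaging over $h$, it misses a random row with probability at least $j/r$. So the expected codimension of the span of $k_0$ random rows is at most
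$$r(1-1/r)^{k_0}\le se^{-k_0/s}\le1/12.$$

The same holds for columns. With probability at least $5/6$, the first $k_0$ rows and the first $k_0$ columns both span. In that case $\operatorname{rank}\mathbf A_0=\operatorname{rank}\mathbf A=r$.

### B.2 Far Functions Are Rejected

Suppose that **RST** accepts with probability at least $1/3$. We construct an $s$-sparse $g:G\to\Sigma$ within distance $\epsilon$ of $f$, in four steps.

- *Step 1.* Predict $\mathbf M_f$ from a nonsingular minor.
- *Step 2.* Show that the prediction errors are rare outside a few rows and columns.
- *Step 3.* Build a multiplicative matrix-valued map on $G$.
- *Step 4.* Define $g$ and bound its distance from $f$.

*Step 1.* Fix the first $k_0$ rows and columns so that the conditional acceptance probability is at least $1/3$. Then $r=\operatorname{rank}\mathbf A_0\le s$. Choose a nonsingular $r\times r$ submatrix $P=(f(a_ib_j))_{i,j}$ of $\mathbf A_0$. Define a row vector, a column vector and an error set by
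$$u(x)=(f(xb_j))_j\,P^{-1},\qquad v(y)=(f(a_iy))_i,\qquad E=\{(x,y):f(xy)\ne u(x)v(y)\}.$$
If $r=0$, the product $u(x)v(y)$ is read as $0$.

Bordering $P$ by row $x$ and column $y$ gives the determinant $\det P\cdot(f(xy)-u(x)v(y))$. So the tester rejects if any pair from the last $k$ rows and last $k$ columns lies in $E$. Thus a random $k\times k$ grid misses $E$ with probability at least $1/3$.

*Step 2.* Call a row or column *heavy* if more than a $3/k$ fraction of it lies in $E$, and *light* otherwise. If more than a $3/k$ fraction of rows were heavy, the grid would miss $E$ with probability at most $2e^{-3}<1/3$. So at most a $3/k$ fraction of rows are heavy, and likewise for columns.

Let $E'$ be the part of $E$ in light rows and light columns, and let $\mu$ be its measure in $G^2$. The number $Z$ of grid cells in $E'$ has mean $k^2\mu$. Cells that share neither a row index nor a column index are independent, so
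$$\operatorname{Var}Z\le k^2\mu\,(1+2k\cdot3/k)=7k^2\mu.$$
Since $\Pr[Z=0]\ge1/3$, Chebyshev's inequality gives $\mu\le21/k^2$.

Consequently, for any fixed lists $(p_i)$ and $(q_j)$ of at most $s$ group elements each,
$$\Pr_{w,w'}\big[(p_iw,\,w'q_j)\in E\text{ for some }i,j\big]\le\frac{6s}k+\frac{21s^2}{k^2}\le\tau:=\frac1{32}.\tag{1}$$

*Step 3.* Put $R(w)=(f(a_iwb_j))_{i,j}\,P^{-1}$. Row $i$ of $R(w)$ is $u(a_iw)$, and column $j$ of $R(w')P$ is $v(w'b_j)$. Apply (1) in turn to the pairs $(a_iw,w'b_j)$, the pairs $(w,w'b_j)$, and the pairs $(a_iw,w')$. We find that each of the identities
$$R(ww')=R(w)R(w'),\qquad u(ww')=u(w)R(w'),\qquad v(ww')=R(w)v(w')$$
holds with probability at least $1-\tau$. Let $R^*$ be given by Lemma 6.

By averaging, some $w_0$ satisfies $u(w_0w')=u(w_0)R^*(w')$ for all but a $3\tau$ fraction of $w'$. Put $\alpha=u(w_0)R^*(w_0^{-1})$. Then $u(x)=\alpha R^*(x)$ for all but a $3\tau$ fraction of $x$. Symmetrically, there is $\beta$ with $v(y)=R^*(y)\beta$ for all but a $3\tau$ fraction of $y$.

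*Step 4.* Define $g(z)=\alpha R^*(z)\beta$. Since $g(xy)=(\alpha R^*(x))(R^*(y)\beta)$, we have $\mathrm{sp}(g)\le r\le s$.

Call row $x$ *good* if it is light and $u(x)=\alpha R^*(x)$, and define good columns in the same way. The fraction of rows that are not good is at most $3\tau+3/k<1/8$, and likewise for columns.

Fix any $z$ with $f(z)\ne g(z)$. For at least $3/4$ of all $x$, both row $x$ and column $y=x^{-1}z$ are good. For these $x$ we have $u(x)v(y)=g(z)\ne f(z)$, so $(x,y)\in E'$. Therefore
$$\mathrm{dist}(f,g)\le\tfrac43\mu\le28/k^2<\min\big(\epsilon,\,1/(s^2+1)\big).$$
By Lemma 1(c), $g$ takes values in $\Sigma$. Hence $f$ is not $\epsilon$-far. ∎

## C Proof of Theorem 3

All query points can be drawn in advance, and their number is $O(s\log^5(1/\delta)+1/\delta)$. If $1/\delta\le s^2$, the first term is $O(s\log^5s)$. Otherwise it is $O(1/\delta)$. Since $1/\delta=O(s+1/\epsilon)$, the query bound follows.

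Put $\eta=\delta^2/100$. Because $s\le1/\delta$, a sufficiently large $C_1$ ensures $m\ge144$ and
$$s^2e^{-m/8}\le0.01,\qquad 36m\,e^{-(\sqrt m/2-6)^2/8}\le\frac1{4s},\tag{2}$$
$$2^{-\ell}\Big(s^2+\frac1{\delta^2\eta}\Big)\le\frac1{20},\qquad 2^{8-\ell}<\frac{\eta^2}5.\tag{3}$$

### C.1 Sparse Functions Are Accepted

In this subsection, norms and inner products are taken on the cube $\{0,1\}^m$. Every $\nu\in\mathbb T^m$ defines a function $\nu(z)=\prod_j\nu_j^{z_j}$ on the cube, and
$$|\langle\nu,\nu'\rangle|^2=\prod_j\big(1-|\nu_j-\nu_j'|^2/4\big)\le e^{-D(\nu,\nu')^2/4}.\tag{4}$$
The *cost* of a finite expansion $\sum_\nu c_\nu\nu$ is $\sum_\nu|c_\nu|$.

**Lemma 8.** *Let $g\ne g'$ be separated $s$-sparse functions on $H$, and let $F$ be the restriction of $g-g'$ to the cube. Then $F\ne0$, and $F$ has an expansion of cost at most $12\sqrt{sm}\,\|F\|$.*

*Proof.* Pair a character of $g$ with a character of $g'$ when their distance is less than $\sqrt m/2$. By separation, each character has at most one partner. The pairs and the unpaired characters form at most $2s$ clusters. Characters in different clusters have distance at least $\sqrt m/2$. Write $F=\sum_iF_i$ accordingly.

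We claim that each $F_i$ has an expansion of cost at most $6\sqrt m\,\|F_i\|$, using only vectors within distance 3 of its cluster. This is clear when the cluster has only one distinct character.

Otherwise $F_i=a\lambda+b\lambda'$ with $d=D(\lambda,\lambda')>0$. Projecting orthogonally to $\lambda$, or to $\lambda'$, and using (4) gives
$$\|F_i\|^2\ge\max(|a|,|b|)^2\,(1-e^{-d^2/4})\ge\tfrac15\max(|a|,|b|)^2\min(d,1)^2.\tag{5}$$
If $d\ge1$, the given expansion has cost at most $2\sqrt5\,\|F_i\|$.

If $d<1$, write $F_i=(a+b)\lambda+b(\lambda'-\lambda)$. On the cube,
$$\lambda'(z)-\lambda(z)=\sum_{j=1}^m(\lambda_j'-\lambda_j)\,\frac{1-(-1)^{z_j}}2\prod_{h<j}(\lambda_h')^{z_h}\prod_{h>j}\lambda_h^{z_h}.$$
This is an expansion of cost at most $\sqrt m\,d$, and its vectors lie within distance $\sqrt{d^2+4}<3$ of $\lambda$. By (5), $b(\lambda'-\lambda)$ therefore has cost, and hence norm, at most $\sqrt{5m}\,\|F_i\|$. It follows that $|a+b|\le(1+\sqrt{5m})\|F_i\|$. Since $1+2\sqrt{5m}\le6\sqrt m$, the claim holds.

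By the claim, (4) and (2), we have $|\langle F_i,F_{i'}\rangle|\le\|F_i\|\|F_{i'}\|/(4s)$ for $i\ne i'$. By Cauchy–Schwarz,
$$\|F\|^2\ge\sum_i\|F_i\|^2-\frac1{4s}\Big(\sum_i\|F_i\|\Big)^2\ge\frac12\sum_i\|F_i\|^2 .$$
Since $g\ne g'$, some cluster has a nonzero coefficient, and then $\|F_i\|>0$ (by (5) if it has two distinct characters). So $F\ne0$. The total cost is at most
$$6\sqrt m\sum_i\|F_i\|\le6\sqrt m\cdot\sqrt{2s}\cdot\sqrt2\,\|F\|=12\sqrt{sm}\,\|F\|.\qquad∎$$

Let $A=12\sqrt{sm}$ and $K=\lceil16\pi mA\rceil$. Let $\mathcal D$ consist of the vectors $\nu$ whose coordinates are $K$-th roots of unity. Rounding a vector of $\mathbb T^m$ to $\mathcal D$ changes its values on the cube by at most $m\pi/K\le1/(16A)$. So every $F/\|F\|$ from Lemma 8 is admissible.

We have $A^2=O(sm)$, $\log|\mathcal D|=O(m^2)$ and $\log N=\log C_2+O(m)$. Thus Lemma 7 applies for large $C_2$. With probability at least $0.99$, no two distinct separated $s$-sparse functions agree on all the points of line 2.

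Now let $f$ be $s$-sparse. A character $\chi$ of $G$ pulls back to the vector $(\chi(y_j))_j$. For $\chi\ne\chi'$, the variables $|\chi(y_j)-\chi'(y_j)|^2$ are independent, lie in $[0,4]$, and have mean 2. By Hoeffding's inequality, their sum is below $m$ with probability at most $e^{-m/8}$. By (2), $f\circ\Phi$ is separated with probability at least $0.99$.

So with probability at least $0.98$, line 3 returns $g=f\circ\Phi$ and the tester accepts.

### C.2 Far Functions Are Rejected

Suppose that **CIT** accepts with probability at least $1/3$. If $f\circ\Phi$ is $\delta$-far on $H$, the tester accepts with probability at most $e^{-3}$. Hence with probability at least $1/4$ over $\Phi$:

(i) $f\circ\Phi$ is within distance $\delta$ of an $s$-sparse function $g_\Phi:H\to\Sigma$.

This function is unique by Lemma 1(b). We combine these local functions into a global one, in four steps.

- *Step 1.* Fix half of $\Phi$ so that it distinguishes the characters and spreads the errors evenly.
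- *Step 2.* Decode $f$ along translates of that half.
- *Step 3.* Show that the decoded coefficients are nearly multiplicative on $G$.
- *Step 4.* Define $g$ and bound its distance from $f$.

*Step 1.* Write $H=H_1\times H_2$ with $H_1=H_2=\mathbb Z_\Delta^\ell$, and $\Phi(z,w)=Bz+\Psi w$. Here $B$ and $\Psi$ are independent uniform homomorphisms to $G$. Consider two further conditions:

(ii) The characters of $g_\Phi$ have distinct restrictions to $H_1$.

(iii) For all but an $\eta$ fraction of $w\in H_2$, the functions $f\circ\Phi$ and $g_\Phi$ are within distance $2\delta$ on $H_1\times\{w\}$.

Let $T$ be a random automorphism of $H$. Then $\Phi\circ T$ has the same law as $\Phi$. Condition (i) is unchanged, and $g_{\Phi\circ T}=g_\Phi\circ T$. So we may fix $\Phi$ satisfying (i) and bound the failure probabilities over $T$.

A nontrivial character $\lambda$ of $H$ has a power of some prime order $p$. The characters of order $p$ correspond to the nonzero vectors of $\mathbb F_p^m$, and products of elementary matrices act transitively on them. Therefore
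$$\Pr_T[\lambda\circ T\text{ is trivial on }H_1]\le p^{-\ell}\le2^{-\ell}.\tag{6}$$
Applied to ratios of characters, (6) shows that (ii) fails with probability at most $s^22^{-\ell}$.

Let $I$ be the indicator of $f\circ\Phi\ne g_\Phi$, whose mean is at most $\delta$. Consider the average of $I\circ T$ over $H_1\times\{w\}$. Its variance over $w$ is the sum of $|\hat I(\lambda)|^2$ over those $\lambda\ne1$ for which $\lambda\circ T$ is trivial on $H_1$. By (6) and Parseval's identity, this variance has expectation at most $2^{-\ell}$. By the inequalities of Chebyshev and Markov, (iii) fails with probability at most $2^{-\ell}/(\delta^2\eta)$.

By (3), conditions (i)–(iii) hold together with probability at least $1/5$. Fix $B$ so that they hold with probability at least $1/5$ over $\Psi$.

*Step 2.* Call $x\in G$ *decodable* if $z\mapsto f(x+Bz)$ is within distance $2\delta$ of an $s$-sparse function $h_x:H_1\to\Sigma$. Since $4\delta<1/(2s)$, the function $h_x$ is unique. Let $\theta(x)$ be its vector of Fourier coefficients.

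Translation preserves sparsity. So $x+Bz$ is decodable exactly when $x$ is, and then $h_{x+Bz}(0)=h_x(z)$ by uniqueness. Hence
$$\Pr_x[x\text{ decodable},\ h_x(0)\ne f(x)]=\Pr_{x,z}[x\text{ decodable},\ h_x(z)\ne f(x+Bz)]\le2\delta.\tag{7}$$

*Step 3.* Call $(x,y,y')\in G^3$ *consistent* if the points $x$, $x+y$, $x+y'$ and $x+y+y'$ are decodable, their coefficient vectors have the same support, and coordinatewise
$$\theta(x)\,\theta(x+y+y')=\theta(x+y)\,\theta(x+y').$$
Let $\kappa$ be the fraction of inconsistent triples in $G^3$. Let $\kappa_\Psi$ be the fraction of triples in $H_2^3$ whose image under $\Psi$ is inconsistent.

Under (i)–(iii), write $g_\Phi(z,w)=\sum_ic_i\lambda_i(z)\nu_i(w)$, with all $c_i\ne0$ and the $\lambda_i$ distinct. For all but an $\eta$ fraction of $w$, the point $\Psi w$ is decodable and $h_{\Psi w}=g_\Phi(\cdot,w)$. Its coefficient at $\lambda_i$ is then $c_i\nu_i(w)$. Since each $\nu_i$ is a character, $\kappa_\Psi\le4\eta$.

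Next we compare $\kappa_\Psi$ with $\kappa$. Six random vectors of $H_2$ are linearly independent modulo every prime dividing $\Delta$, except with probability at most $\sum_pp^{6-\ell}\le2^{8-\ell}$. When they are, their $6\times\ell$ matrix has a right inverse modulo $\Delta$, by the Chinese remainder theorem. It then defines a surjective homomorphism $G^\ell\to G^6$, so the six images under $\Psi$ are independent and uniform. Expanding the square as an average over two triples gives
$$\mathbb E_\Psi(\kappa_\Psi-\kappa)^2\le2^{8-\ell}<\eta^2/5.$$
Since $\kappa_\Psi\le4\eta$ with probability at least $1/5$, we conclude that $\kappa\le5\eta$.

*Step 4.* Fix $x_0$ such that $(x_0,y,y')$ is inconsistent for at most a $5\eta$ fraction of pairs $(y,y')$. Let $\Lambda$ be the support of $\theta(x_0)$, so that $|\Lambda|\le s$.

For all but a $5\eta$ fraction of $y$, the point $x_0+y$ is decodable with support $\Lambda$. For these $y$, put
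$$R(y)=\big(\theta(x_0+y)_\lambda/\theta(x_0)_\lambda\big)_{\lambda\in\Lambda}\in(\mathbb C^\times)^\Lambda,$$
and otherwise put $R(y)=1$. Consistency of $(x_0,y,y')$ implies $R(y+y')=R(y)R(y')$. By Lemma 6, $R$ agrees with a homomorphism outside a $10\eta$ fraction of $G$. The coordinates $\chi_\lambda$ of this homomorphism are characters of $G$. Define
$$g(x_0+y)=\sum_{\lambda\in\Lambda}\theta(x_0)_\lambda\,\chi_\lambda(y).$$

This function is $s$-sparse. For all but a $15\eta$ fraction of $x$, the point $x$ is decodable and
$$g(x)=\sum_\lambda\theta(x)_\lambda=h_x(0)\in\Sigma.$$
Since $15\eta<1/(s^2+1)$, Lemma 1(c) shows that $g$ takes values in $\Sigma$. By (7),
$$\mathrm{dist}(f,g)\le2\delta+15\eta\le3\delta\le\epsilon.$$
Hence $f$ is not $\epsilon$-far. ∎

## D Proof of Theorem 4

In each part we give a distribution of sparse functions and a distribution of far functions, and we bound the advantage of every deterministic $q$-query algorithm. Averaging over the coins then covers randomized testers. In (a) and (c) we may assume that $s$ is large.

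### D.1 Complex Functions on Every Abelian Group

Let $q=\lfloor cs/\log^3s\rfloor$. We first find a quotient $G'$ of $G$ with $|G'|\ge2s$, and a set $\Lambda$ of at most $s$ characters of $G'$ whose span can interpolate arbitrary values at any $q$ points of $G'$.

If some character $\chi$ of $G$ has order at least $2s$, take $G'=G/\ker\chi$ and $\Lambda=\{1,\chi,\dots,\chi^{s-1}\}$. The interpolation property follows from the Vandermonde determinant.

Otherwise, adjoining characters one at a time produces a subgroup $\Gamma\le\hat G$ with $2s\le|\Gamma|\le4s^2$. Let $G'$ be the quotient of $G$ whose dual is $\Gamma$. Apply Lemma 7 with
$$X=\Gamma,\qquad \mathcal D=\{\chi\mapsto\chi(x):x\in G'\},\qquad A=\sqrt q,\qquad N=s.$$
Its hypothesis holds for small $c$. By Parseval's identity and Cauchy–Schwarz, every nonzero combination of $q$ members of $\mathcal D$ is admissible after normalization. So there is a set $\Lambda$ of at most $s$ characters on which no such combination vanishes identically. This is the interpolation property.

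Let $f_0=\sum_{\chi\in\Lambda}\gamma_\chi\chi$ and $f_1=f_0+\sigma\xi$, where $\sigma>0$. The coefficients $\gamma_\chi$ and the values $\xi(x)$, $x\in G'$, are independent standard complex Gaussians. Regard both functions as functions on $G$. Then $f_0$ is $s$-sparse.

At any $s+1$ points with distinct images in $G'$, the values of $f_1$ have a density. The values of $s$-sparse functions at those points lie in finitely many proper subspaces. So almost surely, every $s$-sparse function agrees with $f_1$ within at most $s$ of the $|G'|\ge2s$ cosets. Thus $f_1$ has distance at least $1/2$ from all of them.

We may assume that the algorithm queries exactly $q$ distinct points of $G'$. For each $q$-set $Q$, the event that it queries $Q$ and accepts depends only on the restriction to $Q$. The restriction of $f_0$ is a nondegenerate Gaussian, and that of $f_1$ has the same covariance plus $\sigma^2I$. The advantage is at most the sum of their total variation distances over the finitely many $Q$. This sum tends to $0$ as $\sigma\to0$. ∎

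### D.2 Dependence on the Distance Parameter

Compare the constant function $1$ with the function obtained by changing it to $-1$ on a random set of $\lceil2\epsilon|G|\rceil\le3\epsilon|G|$ points. The second function has distance at least $2\epsilon$ from $1$. By Lemma 1(b), its distance from every other $s$-sparse function is at least $1/(2s)-3\epsilon\ge2\epsilon$. A $q$-query algorithm sees a value $-1$ with probability at most $3\epsilon q$, so $q\ge1/(9\epsilon)$. ∎

### D.3 A Logarithmic Factor Is Necessary

Choose $k$ with $2^{k+2}\le s<2^{k+3}$. Draw random linear maps $U,U':\mathbb F_2^n\to\mathbb F_2^k$ and a random linear form $\gamma$. In the first distribution put $\gamma'=\gamma$. In the second, draw $\gamma'$ independently. Define
$$S=\{x:Ux=0,\ \gamma(x)=1\},\qquad S'=\{x:U'x=0,\ \gamma'(x)=0\}.$$
Let $f=-1$ on $S\cup S'$ and $f=1$ elsewhere. The function $g=1-2\cdot\mathbf 1_S-2\cdot\mathbf 1_{S'}$ has its Fourier support in a union of two subspaces of dimension at most $k+1$, so it is $s$-sparse.

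In the first distribution, $S$ and $S'$ are disjoint, and $f=g$.

In the second, the $2k+2$ linear forms are independent with probability at least $1-2^{2k+2-n}\ge127/128$. Then $S\cap S'$ has density $2^{-2k-2}\le16/s^2$. So $g$ is not Boolean, and $\mathrm{dist}(f,g)\le16/s^2$. By Lemma 1(b), the distance from $f$ to every $s$-sparse Boolean function is at least $1/(2s)-16/s^2>1/(4s)$.

Strengthen the oracle as follows. On query $x$, it first reports whether $Ux=0$, and if so it reveals $\gamma(x)$. It then does the same for $U'$ and $\gamma'$. Let $V$ and $V'$ be the spans of the queries found so far in $\ker U$ and $\ker U'$.

Given $U$ and $U'$, a transcript with $V\cap V'=\{0\}$ has the same probability under both distributions. This is because a random linear form has independent restrictions to two such subspaces. So the advantage is at most the probability that $V\cap V'$ becomes nonzero.

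To bound this probability, fix $\gamma$ and $\gamma'$. Call an answer a *discovery* if it enlarges $V$ or $V'$. The times of the discoveries of each kind determine the transcript.

Consider the first discovery that makes the intersection nonzero, and let $a=\dim V$ and $b=\dim V'$ just before it. If this discovery enlarges $V$, then some nonzero $v\in V'$ lies in $\ker U$, and $v$ lies outside the current $V$. There are at most $\binom qa\binom qb2^b$ choices for the earlier discovery times and for $v$. For each choice, $U$ must vanish on $a+1$ specified independent vectors, and $U'$ on $b$ specified independent vectors. This has probability $2^{-k(a+b+1)}$.

Adding the symmetric case, the advantage is at most
$$\sum_{a,b}\binom qa\binom qb(2^a+2^b)\,2^{-k(a+b+1)}\le2^{1-k}\exp\big(3q/2^k\big).$$
For $q\le k2^k/10$, this tends to $0$ as $k\to\infty$. Hence a tester needs $\Omega(k2^k)=\Omega(s\log s)$ queries. ∎
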